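# Non-Approximability of the Optimizer for Rate Distortion Functions by Analytic Operations of Bounded Arity

Claude

*Autonomous unpublished manuscript*

## Abstract

The rate distortion function of a finite memoryless source is the value of a convex program, whose optimizer is the test channel used to draw codebooks. Huffmann and Boche showed that no Turing machine computes this optimizer. Their examples rest on ties that an exact comparison of real numbers would break.

In this paper the machine is given exact real inputs, exact comparisons, all algebraic functions and all real-analytic functions of at most $k$ variables. It must halt whenever the source has full support and the distortion level lies strictly between its extreme values. We determine asymptotically the least $k$ for which it can approximate an optimal test channel. For $K$ source letters, a fixed total variation error $\varepsilon<1$ and at least $(\lfloor 1/(1-\varepsilon)\rfloor+1)K$ reproduction letters, the least $k$ is $K^2+O_\varepsilon(K)$.

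Hence no finite library of analytic special functions suffices for all alphabets. In contrast, the logarithm is the only non-algebraic operation needed to approximate a capacity achieving input distribution.

## I. Introduction

Rate distortion theory describes how far a source can be compressed when errors up to a prescribed average distortion are tolerated. For a finite memoryless source the optimal rate is a minimum of mutual information over test channels [1], [2]. A minimizing channel determines the distribution from which good codebooks are drawn.

Explicit solutions are known for special distortion measures, such as Erokhin's solution for the Hamming measure [3]. Further families have recently been constructed in [4]. Otherwise one uses numerical methods, such as Blahut's algorithm [5] or root tracking [6].

Boche, Schaefer and Poor proved that capacity achieving input distributions can be neither computed nor approximated by a Turing machine [7], and Lee, Boche and Kutyniok treated more general optimizers [8]. Huffmann and Boche obtained the corresponding result for optimal test channels and concluded that there is no general closed form solution [9].

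The proofs in [9] use ties, for example between two erasure letters whose distortions may or may not be equal. A Turing machine cannot decide such a tie. A formula with case distinctions can, and so can a Blum–Shub–Smale (BSS) machine, which computes exactly with real numbers [10]. Indeed, the Hamming measure is covered both by the negative result of [9] and by the explicit solution of [3].

Exact real arithmetic can remove barriers of this kind, as Boche, Fono and Kutyniok showed for real inverse problems [11]. The lower bounds for BSS machines in [12] assume inexact input. This raises the question of how much power can be given to the machine before the result of [9] becomes false.

We measure this power by the number $k$ of arguments of the special functions that the machine may evaluate. Algebraic functions of any number of variables, exact comparisons and unbounded loops are always allowed. Already $k=1$ gives all elementary functions, the Lambert function and the Gamma function.

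For $K$ source letters and sufficiently many reproduction letters we find that the threshold is $K^2+O(K)$ for every fixed error below $1$, with the implied constant depending on the error. For example, with six source letters and twelve reproduction letters, all analytic functions of five variables together cannot guarantee any error bound below $1/2$. The lower bound uses the uniform source and distortion levels far from both ends of the curve. The machine is required to halt on inputs with several optimizers as well.

Channel capacity behaves differently in this model, since the logarithm suffices to approximate its optimizer. The two problems are thus separated, although neither is solvable on a Turing machine.

Our lower bound is related to the analytic version of Hilbert's thirteenth problem. Ostrowski gave an explicit function that is not a superposition of algebraic functions and analytic functions of one variable [13]. Randriambololona proved by diagonalization that restricted analytic functions of bounded arity do not define all globally subanalytic sets [14]. Gabrielov constructed a projection of an exponential-algebraic set that has no quantifier-free exponential-algebraic description, even with division [15]. Here the problem is prescribed, the operations are arbitrary, and only a rough approximation is demanded.

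Three ideas in the proof are borrowed. Duplicating reproduction letters comes from [9]. Following the computation path of a generic point on a transcendental set is a standard argument for BSS machines (see [16]). Comparing the poles of a derivative with those of a logarithmic derivative goes back to Liouville, and is used by Rosenlicht [17] and Ax [18].

## II. Notation

The source alphabet is $\mathcal X=\{1,\dots,K\}$, and the reproduction alphabet $\mathcal Y$ has $L$ letters. We write $P$ for the source distribution, $d=(d_{xy})$ for a matrix of finite nonnegative distortions, and $W(y|x)$ for a test channel. Logarithms are natural.

The distance between two test channels is the total variation distance of their joint distributions,
$$\|W-W'\|=\frac12\sum_{x,y}P(x)\,|W(y|x)-W'(y|x)|\le 1 .$$
A lower bound for this distance is also a lower bound for the largest total variation distance between corresponding rows.

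Analytic always means real-analytic. A set is semialgebraic if it is described by a finite Boolean combination of real polynomial inequalities. A map is semialgebraic if its graph is.

## III. Prerequisites from Information Theory

The rate distortion function is
$$R(D)=\min\{I(X;Y):\ \mathbb E[d_{XY}]\le D\},$$
where $X$ has distribution $P$ and the minimum is over test channels. A minimizer is called an optimal test channel for the input $(P,d,D)$. The extreme distortion levels are
$$D_{\min}=\sum_xP(x)\min_y d_{xy},\qquad D_{\max}=\min_y\sum_xP(x)d_{xy}.$$

**Definition 1.** An input $(P,d,D)$ is *regular* if $P$ has full support and $D_{\min}<D<D_{\max}$.

**Lemma 1.** Let $(P,d^{(j)},D^{(j)})$ converge to a regular input $(P,d,D)$, and let $W_j$ be optimal for the $j$-th input. Then every accumulation point $W$ of $(W_j)$ is optimal for $(P,d,D)$.

*Proof.* The channel $W$ is feasible by continuity. Let $W^*$ be optimal, and let $W_0$ have distortion $D_{\min}$. For $0<t<1$, the channel $(1-t)W^*+tW_0$ is feasible for the $j$-th input once $j$ is large. Its mutual information is therefore at least that of $W$. Let $t\to0$. ∎

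## IV. Analytic Calculation of the Optimizer

We use the classical optimality conditions in the following form.

**Definition 2.** A *certificate* for $(P,d,D)$ is a triple $(\lambda,\mu,q)$ with $\lambda>0$, $\mu\in\mathbb R_{>0}^K$ and $q\in\mathbb R_{\ge0}^L$ such that $V_{xy}=\mu_xe^{-\lambda d_{xy}}$ satisfies
$$
\begin{aligned}
&\textstyle\sum_xV_{xy}\le1\quad\text{for all }y,\text{ with equality if }q_y>0,\\
&\textstyle\sum_yV_{xy}q_y=P(x)\quad\text{for all }x,\\
&\textstyle\sum_{x,y}V_{xy}q_yd_{xy}=D .
\end{aligned}\tag{1}
$$

Every regular input has a certificate [1, Sec. 9.4], [2, Sec. 2.5].

**Lemma 2.** Let $(\lambda,\mu,q)$ be a certificate for a regular input. The optimal test channels are exactly the channels $W(y|x)=V_{xy}q'_y/P(x)$ for which $(\lambda,\mu,q')$ is a certificate. All certificates have the same $\lambda$, which we call the *slope*.

*Proof.* Let a test channel have output distribution $q'$ and backward channel $V'$. Then
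$$I(X;Y)+\lambda\mathbb E[d_{XY}]-H(X)-\sum_xP(x)\log\mu_x=\sum_yq'_y\sum_xV'_{xy}\log\frac{V'_{xy}}{V_{xy}} .$$
By the log sum inequality the right side is nonnegative. It vanishes exactly if $V'$ and $V$ agree in all columns with $q'_y>0$. The channel given by $q$ achieves this with distortion $D$, which proves the first assertion.

Suppose that two certificates have different values of $\lambda$. By the first assertion their matrices $V$ agree in the columns used by an optimal channel. Hence these columns of $d$ are all equal. This gives $D\ge D_{\max}$, a contradiction. ∎

## V. Prerequisites from Real Number Computation

An *operation* is an analytic function on an open subset of some $\mathbb R^s$. It is *algebraic* if its graph is semialgebraic. Real constants, the four arithmetic operations and simple real roots of polynomials are examples.

**Definition 3.** A *$k$-machine* is a rooted tree, possibly of infinite depth. It starts with the list of coordinates of its input $a\in\mathbb R^N$ and has three kinds of nodes.

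1. A computation node has one successor. It applies an operation to entries of the list and appends the result. The operation must be algebraic or have at most $k$ arguments.
2. A branch node has three successors and chooses among them by the sign of an entry.
3. A leaf outputs specified entries.

The machine *halts* on $a$ if it reaches a leaf and every operation on the way is applied inside its domain.

The tree has countably many nodes. Different nodes may use different operations, and nothing is required to be Turing computable. A BSS machine with inputs of fixed length unfolds into a $0$-machine. A finite formula with case distinctions, built from the permitted operations, is a finite $k$-machine.

For the upper bounds we use two standard results. First, every semialgebraic family of nonempty sets has a semialgebraic selection [19, Ch. 6]. Second, let $f$ be a function on a subset of $\mathbb R^s$ that is first-order definable in $(\mathbb R,+,\cdot,<,\exp)$. Then $\mathbb R^s$ has a finite cylindrical decomposition into analytic cells, compatible with the domain of $f$, such that $f$ is analytic on each cell of its domain [20]. If $f$ is semialgebraic, the cells can be taken semialgebraic [21].

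**Lemma 3.** Every semialgebraic map is computed by a finite $0$-machine. Every function of $s$ variables definable in $(\mathbb R,+,\cdot,<,\exp)$ is computed by a finite $s$-machine.

*Proof.* Each cell is the graph of an analytic function, or a band bounded by such graphs, over a cell in one variable less. A coordinate projection maps each cell analytically isomorphically onto an open set. Thus an analytic function on a cell is an operation applied to some of the coordinates. The machine locates the input one coordinate at a time, by comparison with the bounding functions, and then evaluates $f$ on the cell found. ∎

For the lower bound we describe a computation by fields. Let $Z$ be an analytic manifold of dimension $n$, let $a=(a_1,\dots,a_N):Z\to\mathbb R^N$ be analytic, and let $z\in Z$. Let $\Omega$ be an algebraic closure of the fraction field of the analytic germs on $Z$ at $z$. A bar denotes algebraic closure inside $\Omega$. The gradient in local coordinates extends uniquely to a derivation $\nabla:\Omega\to\Omega^n$.

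**Definition 4.** An algebraically closed field $F$ with $\mathbb R(a)\subseteq F\subseteq\Omega$ is *admissible* if for every $f\in F$ the vector $\nabla f$ is an $F$-linear combination of $\nabla a_1,\dots,\nabla a_N$.

**Lemma 4.** Let a $k$-machine halt on $a(z)$. There are admissible fields
$$F_0=\overline{\mathbb R(a)},\qquad F_i=\overline{F_{i-1}(T_i)}\quad(1\le i\le r),\tag{2}$$
with the following properties.

1. The gradients of the elements of each set $T_i$ span an $\Omega$-space of dimension at most $k$.
2. Regard a value computed on the path of $a(z)$ as an analytic function $h$ near $a(z)$ in $\mathbb R^N$. Then $(\partial^\nu h)\circ a\in F_r$ for every multi-index $\nu$.

*Proof.* We go through the operations $g$ on the path. Let $u$ be the tuple of arguments of $g$, regarded as germs on $Z$. By induction they lie in the current field.

If $g$ is not algebraic, adjoin the set $T_i$ of all $(\partial^\nu g)(u)$. By the chain rule their gradients are combinations of the at most $k$ vectors $\nabla u_j$, with coefficients in $T_i$. This gives the first property. It also gives admissibility, because the condition of Definition 4 passes to sums, products, quotients and algebraic elements.

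If $g$ is algebraic, consider the finitely many polynomials $Q(v,t)$ that describe its graph. For each $v$ in the domain, one of them is nonzero as a polynomial in $t$ and vanishes at $t=g(v)$. Otherwise the graph would contain a vertical interval. Hence $g(u)$ is a root of the product of those $Q(u,t)$ that are nonzero in $\Omega[t]$, and it already lies in the current field. The same holds for the partial derivatives of $g$, which are again algebraic operations.

By the chain rule, each $(\partial^\nu h)\circ a$ is a polynomial in $a$ and the elements just considered. ∎

## VI. Main Results and Discussion

For $0\le\varepsilon<1$, let $\kappa(K,L,\varepsilon)$ be the least $k$ such that some $k$-machine halts on every regular input with these alphabet sizes and outputs a test channel within distance $\varepsilon$ of an optimal one. Our main result is the following.

**Corollary 1.** Let $0\le\varepsilon<1$ and $M=\lfloor1/(1-\varepsilon)\rfloor+1$. For $K\ge3$ and $L\ge MK$,
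$$K^2-(M+3)K-M+2\ \le\ \kappa(K,L,\varepsilon)\ \le\ K^2+2K .$$
In particular, for $\varepsilon<1/2$ and $L\ge2K$,
$$K^2-5K\le\kappa(K,L,\varepsilon)\le K^2+2K .$$

Subtracting the row minima from $d$ and shifting $D$ accordingly requires only arithmetic and comparisons. The corollary therefore also holds if only normal distortion measures, those with a zero in every row, are admitted. It will follow from two more specific theorems.

For the lower bound we fix the uniform source and take $\mathcal Y=\{1,\dots,M\}\times\mathcal X$. The sets $\mathcal Y_m=\{m\}\times\mathcal X$ are called *blocks*. The input is $a=(d,D)\in\mathbb R^N$ with $N=KL+1$ and $L=MK$. We work near the input $a^\circ$ given by
$$d^\circ_{x,(m,j)}=\begin{cases}1,&x=j,\\2,&x\ne j,\end{cases}\qquad D^\circ=\frac32 .$$
This is a shifted Hamming measure with $M$ copies of each reproduction letter. It has $D_{\min}=1$ and $D_{\max}=2-1/K$, so for $K\ge3$ all nearby inputs are regular.

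**Theorem 1.** Let $K\ge3$, $M\ge2$ and
$$0\le k\le K^2-(M+3)K-M+1 .\tag{3}$$
Suppose that a $k$-machine halts and outputs a test channel on every input in a neighborhood $O$ of $a^\circ$. Then for every $\delta>0$ there is a nonempty open set of regular inputs in $O$ on which the output has distance greater than $1-1/M-\delta$ from every optimal test channel.

We first construct a manifold of inputs at which every block carries an optimizer. We then show that no test available to the machine detects this manifold. Put
$$c=(M-1)(K+1),$$
so that (3) reads $0\le k\le K^2-c-4K$.

In the positive variables $(d,D,\lambda,\mu,q)$, with $V_{xy}=\mu_xe^{-\lambda d_{xy}}$, consider the $2L+M$ equations
$$\sum_xV_{xy}=1\qquad(y\in\mathcal Y),\tag{4}$$
$$\sum_{y\in\mathcal Y_m}V_{xy}q_y=\frac1K\qquad(x\in\mathcal X,\ 1\le m\le M),\tag{5}$$
$$\sum_x\sum_{y\in\mathcal Y_m}V_{xy}q_yd_{xy}=D\qquad(1\le m\le M).\tag{6}$$
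They say that we obtain a certificate by setting $q$ to zero outside any one block.

**Lemma 5.** The solution set of (4)–(6) has a nonempty relatively open subset $Z$, whose inputs are regular and lie in $O$, with the following properties at every point.

1. The equations have independent differentials, so $Z$ is an analytic manifold of dimension $n=N-c$.
2. The gradients of $a_1,\dots,a_N,\lambda$ on $Z$ span a space of dimension $n$.
3. For every set $S$ of $K$ reproduction letters, the matrix $V_S=(V_{xy})_{x\in\mathcal X,\,y\in S}$ is invertible, and the $K^2$ functions $\lambda d_{xy}$ with $y\in S$ have independent gradients on $Z$.

*Proof.* A solution $z^\circ$ over $a^\circ$ is given by
$$\lambda=\log(K-1),\qquad \mu_x=\frac{K-1}2,\qquad q_y=\frac1K .$$
Each block $V^{(m)}$ of $V$ then equals the matrix $V^\circ$ with diagonal entries $1/2$ and other entries $1/(2K-2)$. This matrix is invertible because $K\ge3$.

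Near $z^\circ$ we use $V$ in place of $d$ as coordinates, through $\lambda d_{xy}=\log\mu_x-\log V_{xy}$. Equations (4) say that the columns of $V$ are probability vectors. Equations (5) determine $q$ analytically from $V$, and $q$ sums to one on each block. Given these equations, (6) becomes
$$\lambda D=\frac1K\sum_x\log\mu_x+\varphi(V^{(m)}),\qquad \varphi(V^{(m)})=\sum_{y\in\mathcal Y_m}q_yH(V_y),\tag{7}$$
where $H(V_y)$ is the entropy of column $y$.

Increase the diagonal entry of any one column of $V^\circ$ at unit speed, and decrease its other entries equally. All columns of $V^\circ$ have the same entropy, so the change in $q$ does not contribute to the derivative of $\varphi$. This derivative is therefore $-\log(K-1)/K\ne0$. Thus any single column of a block can be used to adjust that block's equation (7) without affecting the other blocks.

It follows that the differentials are independent near $z^\circ$. The solutions there form a manifold $Z'$ of dimension
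$$(N+1+K+L)-(2L+M)=N-c .$$
Since the blocks are invertible, (4) and (5) express $\mu$ and $q$ as analytic functions of $(d,\lambda)$. This gives the second property.

Now let $|S|=K$. Consider the map $(\mu,V_S)$ from $Z'$ to the product of $\mathbb R^K$ and $K$ probability simplices. We claim that it is a submersion at $z^\circ$. Prescribe variations of $\mu$ and $V_S$, and keep $\lambda$ fixed. If $S$ is a block, choose the variation of $D$ to satisfy its linearized equation (7). Every block different from $S$ has a column outside $S$, whose variation can be chosen to satisfy that block's equation. This proves the claim.

Shrink $Z'$ so that all these maps are submersions and all inputs are regular and lie in $O$. Submersions are open maps, so the set $Z$ on which every $V_S$ is invertible is open and dense in $Z'$.

Finally, $(\mu,V_S)\mapsto(\log\mu_x-\log V_{xy})_{x\in\mathcal X,\,y\in S}$ is a map between manifolds of dimension $K^2$. A vector in the kernel of its differential satisfies $\dot V_{xy}=V_{xy}\dot\mu_x/\mu_x$. Summing over $x$ gives $\sum_xV_{xy}\dot\mu_x/\mu_x=0$ for $y\in S$. On $Z$ this forces $\dot\mu=0$ and $\dot V_S=0$, which proves the third property. ∎

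Fix $z\in Z$, and let $\Omega$ and $\nabla$ be as in Section V. A *relation over a field $F\subseteq\Omega$* is an identity
$$\sum_{x,y}\xi_{xy}\nabla d_{xy}+\xi_D\nabla D+\xi_\lambda\nabla\lambda=0\tag{8}$$
with coefficients in $F$, not all zero. The next lemma describes $K^2$ coefficients of any relation through the exponentials $e^{-\lambda d_{xy}}$ and only $4K-2$ further quantities.

**Lemma 6.** For every relation over $\Omega$ there are a set $S$ of $K$ reproduction letters, nonzero elements $\alpha_x,\gamma_y\in\Omega$ and elements $\rho_x,\sigma_y\in\Omega$, with $\alpha_1=1$ and $\rho_1=0$, such that one of the following identities holds on all of $\mathcal X\times S$:
$$\xi_{xy}=\alpha_x\gamma_ye^{-\lambda d_{xy}}(d_{xy}+\rho_x+\sigma_y),\tag{9}$$
$$\xi_{xy}=\alpha_x\gamma_ye^{-\lambda d_{xy}}.\tag{10}$$

*Proof.* By the first part of Lemma 5, the relation is an $\Omega$-linear combination of the differentials of (4), (5) and (6). Call the multipliers $s_y$, $t_{mx}$ and $\beta_m$. They are not all zero. Comparing the coefficients belonging to $d_{xy}$, $q_y$ and $\mu_x$ gives
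$$\xi_{xy}=V_{xy}\bigl[\beta_mq_y-\lambda(s_y+q_yt_{mx}+\beta_mq_yd_{xy})\bigr]\qquad(y\in\mathcal Y_m),\tag{11}$$
$$0=\sum_xV_{xy}(t_{mx}+\beta_md_{xy})\qquad(y\in\mathcal Y_m),\tag{12}$$
$$0=\sum_m\sum_{y\in\mathcal Y_m}V_{xy}(s_y+q_yt_{mx}+\beta_mq_yd_{xy})\qquad(x\in\mathcal X).\tag{13}$$

If some $\beta_m\ne0$, take $S=\mathcal Y_m$. Then (11) has the form (9) with
$$\alpha_x=\mu_x,\qquad\gamma_y=-\lambda\beta_mq_y,\qquad\rho_x=\frac{t_{mx}}{\beta_m},\qquad\sigma_y=\frac{s_y}{\beta_mq_y}-\frac1\lambda .$$

If all $\beta_m$ vanish, then (12) and the invertibility of the blocks give $t=0$. Hence $s\ne0$, and (13) reads $Vs=0$. Any $K$ columns of $V$ are independent, so more than $K$ of the $s_y$ are nonzero. Let $S$ consist of $K$ such letters. Then (10) holds with $\alpha_x=\mu_x$ and $\gamma_y=-\lambda s_y$, and we put $\rho=\sigma=0$.

To normalize, move a common factor from $\alpha$ to $\gamma$ and a common summand from $\rho$ to $\sigma$. ∎

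The next lemma shows that $\lambda$ and many of its exponentials cannot become available in the same step, unless that step has many arguments.

**Lemma 7.** Let $F$ be admissible with $\lambda\notin F$. Let $T\subseteq\Omega$, and let $U\subseteq\Omega^n$ be a subspace containing the gradients of all elements of $T$. Let $J\subseteq\{1,\dots,N\}$. Suppose that for each $j\in J$ either $\nabla a_j\in U$, or there is a nonzero $\eta_j\in\overline{F(T,\lambda)}$ with
$$\frac{\nabla\eta_j}{\eta_j}+\nabla(\lambda a_j)\in U .\tag{14}$$
Then $n\le N+1-|J|+\dim U$.

*Proof.* Put $E=\overline{F(T,\lambda)}$. Since $\lambda$ is transcendental over $F$, it can be completed to a transcendence basis of $E$ over $F$ by a set $T'\subseteq T$. Put $B=\overline{F(T')}$. Then $E$ is an algebraic closure of the rational function field $B(\lambda)$.

Choose a transcendence basis of $F$ over $\mathbb R$. For each of its elements $b$, write $\nabla b=\sum_\ell c_{b\ell}\nabla a_\ell$ with $c_{b\ell}\in F$. Define $\mathbb R$-derivations $\partial_1,\dots,\partial_N,\theta$ of $E$ by
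$$\partial_\ell b=c_{b\ell},\qquad\partial_\ell\lambda=0,\qquad\theta b=0,\qquad\theta\lambda=\lambda,$$
and by letting all of them vanish on $T'$. Each $\partial_\ell$ maps $B$ into $B$. For every $f\in E$,
$$\nabla f\equiv\sum_\ell(\partial_\ell f)\nabla a_\ell+(\theta f)\frac{\nabla\lambda}\lambda\pmod U .\tag{15}$$
Indeed, both sides are derivations from $E$ to $\Omega^n/U$, and they agree on a transcendence basis of $E$ over $\mathbb R$.

By Puiseux's theorem, $E$ embeds over $B(\lambda)$ into the field of Puiseux series in $1/\lambda$ with coefficients in $B$. Applying $\partial_\ell$ to the coefficients defines a derivation of this field. It agrees with $\partial_\ell$ on $B(\lambda)$, and therefore on the algebraic extension $E$. It does not increase the leading exponent of $\lambda$. Hence $\partial_\ell\eta/\eta$ contains no positive power of $\lambda$, for any nonzero $\eta\in E$.

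Insert (15) into (14) and divide by $\lambda$. With $\delta_{j\ell}$ the Kronecker symbol, this gives
$$\sum_\ell\Bigl(\delta_{j\ell}+\frac1\lambda\frac{\partial_\ell\eta_j}{\eta_j}\Bigr)\nabla a_\ell+e_j\nabla\lambda\equiv0\pmod U$$
for some $e_j\in E$. For the remaining $j\in J$ we use the congruence $\nabla a_j\equiv0$.

In these $|J|$ congruences, the coefficients of the $\nabla a_\ell$ with $\ell\in J$ form the identity matrix plus a matrix containing only negative powers of $\lambda$. Its determinant has leading term $1$, so the congruences are independent. The $N+1$ vectors $\nabla a_\ell,\nabla\lambda$ span $\Omega^n$ by Lemma 5. Therefore $\dim(\Omega^n/U)\le N+1-|J|$. ∎

**Lemma 8.** Under (3), there is no relation over any of the fields $F_0,\dots,F_r$ of Lemma 4.

*Proof.* Suppose otherwise. Let $i$ be the least index for which there is a relation over $F_i$, and apply Lemma 6 to this relation. Let $G$ consist of the elements $\alpha_x,\rho_x$ with $x\ne1$ and $\gamma_y,\sigma_y$ with $y\in S$. Then $|G|\le4K-2$.

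Put $J=\mathcal X\times S$, regarded as a set of input coordinates, and let $J_0$ be the set of pairs in $J$ with $\xi_{xy}=0$. By (9) and (10),
$$d_{xy}=-\rho_x-\sigma_y\quad\text{on }J_0,\qquad\eta_{xy}:=\alpha_x\gamma_ye^{-\lambda d_{xy}}\in F_i(G)\quad\text{on }J\setminus J_0 .\tag{16}$$

First let $i=0$. By the first part of (16), the field $F_0(G,\lambda)$ has transcendence degree at most $N-|J_0|+4K-1$ over $\mathbb R$.

By Lemma 5, the functions $\lambda d_{xy}$ with $(x,y)\in J\setminus J_0$ can be completed to local coordinates on $Z$ by functions among $a_1,\dots,a_N,\lambda$. The field contains these $n$ coordinates and, by (16), the exponentials of $K^2-|J_0|$ of them. Coordinates and their exponentials are algebraically independent. Hence
$$N-c+K^2-|J_0|\le N-|J_0|+4K-1 .$$
This says $K^2-c-4K<0$, contrary to (3).

Now let $i\ge1$. Then $\lambda\notin F_{i-1}$, since otherwise admissibility would give a relation over $F_{i-1}$. Put $T=T_i\cup G$, and let $U$ be spanned by the gradients of its elements. Then $\dim U\le k+4K-2$.

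On $J_0$ we have $\nabla d_{xy}\in U$. On $J\setminus J_0$ the element $\eta_{xy}$ is nonzero and algebraic over $F_{i-1}(T)$, and
$$\frac{\nabla\eta_{xy}}{\eta_{xy}}+\nabla(\lambda d_{xy})=\frac{\nabla\alpha_x}{\alpha_x}+\frac{\nabla\gamma_y}{\gamma_y}\in U .$$
Lemma 7 with $F=F_{i-1}$ gives
$$N-c\le N+1-K^2+k+4K-2 .$$
Thus $k>K^2-c-4K$, again contrary to (3). ∎

*Proof of Theorem 1.* For each branch node, the operations leading to it define the tested value as an analytic function $h$ on an open, possibly empty, subset of $\mathbb R^N$. The points of $Z$ at which $h\circ a$ vanishes without vanishing on a neighborhood in $Z$ form a nowhere dense set. There are countably many nodes. By Baire's theorem we can choose $z\in Z$ outside all these sets.

The machine halts on $a(z)$. We claim that all inputs near $a(z)$ in $\mathbb R^N$ follow the same finite path. The operations on this path have open domains, and a tested value that is nonzero at $a(z)$ keeps its sign nearby.

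Let $h$ be a tested value with $h(a(z))=0$. By the choice of $z$, the germ $h\circ a$ is zero, and so
$$\sum_\ell\Bigl(\frac{\partial h}{\partial a_\ell}\circ a\Bigr)\nabla a_\ell=0 .$$
The coefficients lie in $F_r$ by Lemma 4, so they are all zero by Lemma 8. We repeat the argument with each partial derivative in place of $h$. It follows that all partial derivatives of $h$, of every order, vanish at $a(z)$. Since $h$ is analytic, it vanishes on a neighborhood of $a(z)$ in $\mathbb R^N$. This proves the claim.

The output of the machine is therefore continuous near $a(z)$. At $a(z)$ it gives probability at most $1/M$ to some block $\mathcal Y_m$. On an open neighborhood $O'\subseteq O$ of $a(z)$ consisting of regular inputs, it gives this block probability less than $1/M+\delta/2$.

Add a small positive number to all distortions in the columns outside $\mathcal Y_m$, obtaining an input $a'\in O'$. Keep $\lambda$ and $\mu$ from $z$, and set $q$ to zero outside $\mathcal Y_m$. By (4)–(6) this is a certificate for $a'$, and the inequality in (1) is strict outside $\mathcal Y_m$. By Lemma 2, every optimal test channel for $a'$ uses only $\mathcal Y_m$.

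By Lemma 1, every optimal test channel for an input close enough to $a'$ gives $\mathcal Y_m$ probability greater than $1-\delta/2$. For these inputs, the two probabilities of the event $Y\in\mathcal Y_m$ differ by more than $1-1/M-\delta$. ∎

**Remark 1.** The machine only has to halt on the inputs coming from $Z$. Its answers there need not be accurate. The resulting errors fill an open set, so they have positive measure and occur at rational inputs. Halting is required for real inputs, however, so Theorem 1 does not formally contain the Banach–Mazur statements of [9], which concern computable inputs only.

We now show that the bound on $k$ cannot be improved in its leading term.

**Theorem 2.** For all $K$ and $L$, a finite $(K^2+2K)$-machine outputs an exactly optimal test channel on every regular input. If the slope is supplied with the input, a finite machine whose only non-algebraic operation is $\exp$ does so.

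*Proof.* Given a number $\lambda>0$, compute $A_{xy}=e^{-\lambda d_{xy}}$. The conditions (1) are semialgebraic in $(P,d,D,A,\mu,q)$. By the Tarski–Seidenberg theorem, semialgebraic selection and Lemma 3, a finite $0$-machine decides whether they have a solution $(\mu,q)$ and finds one if they do. Lemma 2 then gives an optimal channel. This proves the second assertion, and it also provides a test of whether a given number is the slope.

It remains to produce a finite list containing the slope. In a certificate, $q$ is a nonnegative solution of $K+1$ linear equations. By Carathéodory's theorem for cones, we can shrink its support to a set $S$ of at most $K+1$ letters. This gives a certificate with the same $\lambda$ for the input $(P,d_S,D)$, where $d_S$ consists of the columns in $S$.

The restricted input is regular. Deleting columns cannot decrease $D_{\max}$. Moreover, all $V_{xy}q_y$ with $y\in S$ are positive. So $D$ could equal the restricted $D_{\min}$ only if all columns of $d_S$ were equal, which would give $D\ge D_{\max}$.

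By Definition 2 and Lemma 2, the slope of a regular input is a function definable in $(\mathbb R,+,\cdot,<,\exp)$. For at most $K+1$ reproduction letters it has at most
$$(K-1)+K(K+1)+1=K^2+2K$$
variables. Using Lemma 3, the machine evaluates it for every set $S$ of at most $K+1$ letters whose restricted input is regular. It then applies the test above to each result. ∎

*Proof of Corollary 1.* The upper bound is Theorem 2. For $L=MK$ the lower bound follows from Theorem 1, because $\varepsilon<1-1/M$.

For $L>MK$, give the additional letters the constant distortion $3$. Near $a^\circ$ this preserves regularity. By Lemma 2 it also preserves the optimal channels, since the inequality in (1) is strict for the new letters. Merging these letters into one of the original letters does not increase the distance of the output from an optimal channel. A machine for $L$ letters thus yields one for $MK$ letters near $a^\circ$, to which Theorem 1 applies. ∎

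Finally we compare with channel capacity, where no such growth in the number of arguments occurs.

**Theorem 3.** For all finite input and output alphabets there is a machine, whose only non-algebraic operation is $\log$, with the following property. Given any channel $Q$ and any $\varepsilon>0$, it halts and outputs a distribution within $\ell_1$-distance $\varepsilon$ of a capacity achieving input distribution.

*Proof.* The machine computes the row entropies $h_x=H(Q_x)$. The mutual information of an input distribution $p$ is $I(p)=H(pQ)-p\cdot h$. For $v$ in the convex hull of the rows, let $\mathcal S(v)$ be the solution set of the linear program
$$\min\{p\cdot h:\ p\text{ is a probability vector and }pQ=v\}.$$
The capacity achieving output distribution $v^*$ is unique, and the capacity achieving inputs form the set $\mathcal S(v^*)$.

The solution set of a linear program is Lipschitz continuous in the right-hand side wherever it is nonempty [22]. So there is a positive integer $\Gamma$ such that, for all $v,v'$ in the convex hull, every point of $\mathcal S(v)$ is within $\Gamma\|v-v'\|_1$ of $\mathcal S(v')$. This condition is semialgebraic in $(Q,h,\Gamma)$. The machine finds such a $\Gamma$ by testing $1,2,\dots$ in turn.

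Next it enumerates rational distributions $p$ of full support until
$$\max_x\mathrm{KL}(Q_x\|pQ)-I(p)<\frac{\varepsilon^2}{2\Gamma^2}.\tag{17}$$
The left side vanishes at a capacity achieving input $p^*$. It is continuous there, because $v^*$ is positive on every reachable output letter [1, Sec. 4.5]. Hence the search ends.

For the distribution $p$ found,
$$\mathrm{KL}(v^*\|pQ)=\sum_xp^*_x\,\mathrm{KL}(Q_x\|pQ)-I(p^*)$$
is at most the left side of (17). Pinsker's inequality gives $\|v^*-pQ\|_1<\varepsilon/\Gamma$. The machine outputs a point of $\mathcal S(pQ)$, obtained by semialgebraic selection. ∎

## VII. Conclusion

The obstacle to computing optimal test channels persists when real numbers can be stored and compared exactly. For every $k$ and every error bound below $1$, there are finite alphabets on which no machine with algebraic operations and analytic operations of at most $k$ arguments achieves that bound for all regular inputs. This also excludes approximate closed forms built from these operations, even with countably many case distinctions.

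For a fixed error and enough reproduction letters, the least sufficient number of arguments is $K^2+O(K)$. Its exact value remains open. The difficulty lies in finding the slope that belongs to the prescribed distortion level. Once the slope is known the exponential function suffices, just as the logarithm suffices to approximate the optimizer for channel capacity.

## References

[1] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[2] T. Berger, *Rate Distortion Theory: A Mathematical Basis for Data Compression*. Prentice-Hall, 1971.

[3] V. Erokhin, "ε-entropy of a discrete random variable," *Teor. Veroyatnost. i Primenen.*, vol. 3, no. 1, pp. 103–107, 1958.

[4] D. Xu, Y. Huang, and X. You, "A constructive theory of closed-form rate-distortion functions," arXiv:2611.16253, 2026.

[5] R. E. Blahut, "Computation of channel capacity and rate-distortion functions," *IEEE Trans. Inf. Theory*, vol. 18, no. 4, pp. 460–473, 1972.

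[6] S. Agmon, "Root tracking for rate-distortion: Approximating a solution curve with higher implicit multivariate derivatives," arXiv:2206.11369, 2022.

[7] H. Boche, R. F. Schaefer, and H. V. Poor, "Algorithmic computability and approximability of capacity-achieving input distributions," *IEEE Trans. Inf. Theory*, vol. 69, no. 9, pp. 5449–5462, 2023.

[8] Y. Lee, H. Boche, and G. Kutyniok, "Computability of optimizers," *IEEE Trans. Inf. Theory*, vol. 70, no. 4, pp. 2967–2983, 2024.

[9] J. E. W. Huffmann and H. Boche, "Computability of the optimizer for rate distortion functions," arXiv:2511.09412, 2025.

[10] L. Blum, M. Shub, and S. Smale, "On a theory of computation and complexity over the real numbers," *Bull. Amer. Math. Soc.*, vol. 21, pp. 1–46, 1989.

[11] H. Boche, A. Fono, and G. Kutyniok, "Inverse problems are solvable on real number signal processing hardware," arXiv:2204.02066, 2022.

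[12] A. Bastounis, A. C. Hansen, and V. Vlačić, "The extended Smale's 9th problem," arXiv:2110.15734, 2021.

[13] A. Ostrowski, "Über Dirichletsche Reihen und algebraische Differentialgleichungen," *Math. Z.*, vol. 8, pp. 241–298, 1920.

[14] S. Randriambololona, "O-minimal structures: Low arity versus generation," *Illinois J. Math.*, vol. 49, 2005; arXiv:1303.4419.

[15] A. Gabrielov, "Counterexamples to quantifier elimination for fewnomial and exponential expressions," *Moscow Math. J.*, vol. 7, no. 3, 2007.

[16] V. Brattka, "The emperor's new recursiveness: The epigraph of the exponential function in two models of computability," in *Words, Languages & Combinatorics III*. World Scientific, 2003.

[17] M. Rosenlicht, "On the explicit solvability of certain transcendental equations," *Publ. Math. IHÉS*, vol. 36, pp. 15–22, 1969.

[18] J. Ax, "On Schanuel's conjectures," *Ann. of Math.*, vol. 93, pp. 252–268, 1971.

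[19] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[20] L. van den Dries and C. Miller, "On the real exponential field with restricted analytic functions," *Israel J. Math.*, vol. 85, pp. 19–56, 1994.

[21] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[22] O. L. Mangasarian and T.-H. Shiau, "Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems," *SIAM J. Control Optim.*, vol. 25, no. 3, pp. 583–595, 1987.
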